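# Margin Based PU Learning at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a linear classifier from $p$ positive and $n$ unlabeled examples under a $d$-dimensional truncated Gaussian distribution with positive margin $\tau$. Gong et al. (2018) gave an iteration for this problem whose error contracts when $\tau$ is large. We give a one-pass iteration that contracts for every $\tau>0$. It reaches error $\epsilon$ from $O(1)$ positive and $O(d/\epsilon+d/\tau^2)$ unlabeled examples. We also determine the minimax error. Let $\rho$ be the optimal error from the positive examples alone. If $\rho=O(\tau)$, the minimax error has order $\min\{\rho,d/n\}$, and our algorithm attains it. If $\rho\gg\tau$, it jumps from order $\rho$ to order $d/n$ at the sharp threshold $n=\sqrt{2\pi}(d-1)\tau^{-1}\log(\rho/\tau)$. Our algorithm reaches the lower rate once $n\gtrsim d\rho/\tau^2$, and a statistical query lower bound matches this condition up to logarithmic factors.

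## Introduction

In PU learning, a classifier must be trained without any labeled negative example (Denis 1998; Liu et al. 2002; Elkan and Noto 2008). A common strategy starts from a rough classifier and improves it repeatedly on unlabeled data. Gong et al. (2018) analyzed this strategy for Gaussian data from which a band of width $\tau$ next to the decision boundary has been removed. Their main theorem states that a step of their PMPU algorithm multiplies the recovery error by $C_\delta\exp(-c_2\tau^2)$. This gives convergence only when $\tau$ exceeds a constant, and it does not determine the error attainable from a given sample.

Two questions follow. Does the margin have to be large? How much is each kind of example worth? We show that every positive margin suffices, and we answer the second question with matching upper and lower bounds.

The closest later work is by Cao and Vempala (2023), who recover a deleted band from unlabeled data in polynomial time. Their model is more general than ours, allowing an unknown band, non-Gaussian product distributions and affine maps. On our model with $\tau\le1$, their isotropic bound is $\tilde O(d^2\tau^{-6}\epsilon^{-2})$ examples for accuracy $\epsilon$.

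Other results concern neighboring problems. Distribution-free PU learning reaches classification error $\epsilon$ with $\tilde O(d/\epsilon)$ examples of each kind, without a running time guarantee (Liu et al. 2002; Mansouri and Ben-David 2025). An unknown Gaussian truncated to a halfspace can be learned efficiently (Lee, Mehrotra, and Zampetakis 2024), with $\tilde O(d^2/\epsilon^2)$ positive examples under non-trivial truncation (Liu et al. 2026). Self-training on mixtures reaches excess error $\epsilon$ with $\tilde O(d/\epsilon^2)$ unlabeled examples (Frei et al. 2022). With fully labeled Gaussian data, about $d/\epsilon$ examples suffice for recovery (Balcan and Long 2013; Matsumoto and Mazumdar 2022). We obtain this last rate from unlabeled examples.

Our contributions are the following.

- We design a localized update that contracts for every margin (Theorem 1). It yields error $O(d/n)$, without logarithmic factors, once $n\gtrsim d\rho/\tau^2$ (Theorem 2).
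- We find the minimax error up to constant factors, and we locate its phase transition with the exact leading constant (Theorem 3).
- We show that the condition $n\gtrsim d\rho/\tau^2$ is necessary for statistical query algorithms, up to logarithmic factors (Theorem 4).

The next two sections describe the model and the algorithm. We then state and discuss the results. All proofs are in the appendix.

## Background and Notation

Let $d\ge2$ and $\mathcal N=N(0,I_d)$. We write $\xi$ for a standard normal variable, $\phi$ for its density, and $Q(t)=\mathbb P(\xi\ge t)$. For a unit vector $w$, define the slab $S_w=\{x:0<\langle w,x\rangle<\tau\}$ and the distributions

$$U_w=\mathcal N(\,\cdot\mid x\notin S_w),\qquad P_w=\mathcal N(\,\cdot\mid\langle w,x\rangle\ge\tau).$$

The learner knows $\tau$, which is also an input of PMPU. It receives $p$ positive examples from $P_{w^*}$ and $n$ unlabeled examples from $U_{w^*}$, all independent. The recovery error of its output $\hat w$ is $\|\hat w-w^*\|$.

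Put $a=\mathcal N(S_w)$, $Z=1-a\ge1/2$ and $H=\phi(\tau)/Q(\tau)$. The standard Mills ratio bounds give $\max\{3/4,\tau\}\le H\le1+\tau$. For a failure probability $\delta\in(0,1/2)$, let

$$D=d+\log\frac1\delta,\qquad \rho_D=\min\left\{1,\ \frac{D}{(1+\tau)p},\ \frac1{1+\tau}\sqrt{\frac Dp}\right\}.$$

We write $\rho$ for the same expression with $d$ in place of $D$, and $\Pi_v=I-vv^\top$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## Localized Margin Based PU Learning

Suppose a unit vector $v$ lies within distance $r$ of $w^*$, and let $y=\langle v,x\rangle$. The examples that tell us how to correct $v$ have $y$ within $O(r)$ of an edge of the slab. We therefore weight examples by a window of width $b\approx r$. Such localization is well established for labeled data (Balcan, Broder, and Zhang 2007), and Diakonikolas, Kane, and Stewart (2018) combine Gaussian windows with first moments. Cao and Vempala (2023) also use reweighted moments, with radial weights.

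Without labels there is a further obstacle. When $r\gg\tau$, the window covers both edges of the slab, and their contributions nearly cancel. We avoid this with a linear factor that vanishes at one edge. The weights for unlabeled and positive examples are

$$\psi_U(y)=\frac{Z}{\phi(0)}\Big(\frac y\tau-1\Big)e^{-y^2/(2b^2)},\qquad \psi_P(y)=\frac1H e^{-(y-\tau)^2/(2b^2)}.$$

Given $m$ fresh examples of one kind, a step computes

$$g=\frac1m\sum_{i=1}^m\psi(\langle v,x_i\rangle)\,\Pi_vx_i,\qquad v^+=\sqrt{1-\|\bar g\|^2}\,v+\bar g, \tag{1}$$

where $\bar g$ is the projection of $g$ onto the centered ball of radius $1/2$.

The routine $\mathrm{Refine}(v,r_0,X)$ repeats this step on disjoint batches from $X$. Let

$$f(r)=\frac1r+\frac r{\tau^2}\quad\text{for unlabeled }X,\qquad f(r)=\frac1{(1+\tau)r}\quad\text{for positive }X.$$

For $t=1,\dots,T$, set

$$r_t=2^{-t}r_0,\qquad j_t=\min\{t,T+1-t\},\qquad m_t=\lceil C_0Dj_tf(r_{t-1})\rceil,$$

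where $T\ge0$ is the largest integer for which $\sum_tm_t\le|X|$. Step $t$ applies (1) with $m=m_t$ and $b=6r_{t-1}$. The routine returns the last iterate and $r_T$. Here and below, $C_0,C_1$ are sufficiently large absolute constants.

**Algorithm 1** Localized Margin Based PU Learning

1. Split the positive sample into halves $X_P^1,X_P^2$ and the unlabeled sample into halves $X_U^1,X_U^2$, rounding the first halves up.
2. Let $v$ be the normalized mean of $X_P^1$, and set $r=C_1\sqrt{D/p}/(1+\tau)$.
3. If $r\le1/(6(1+\tau))$, set $(v,r)\leftarrow\mathrm{Refine}(v,r,X_P^2)$.
4. If $r>1/2$, set $r=1/2$ and replace $v$ as follows.
   - For $\tau\ge1$, use the negative of the normalized mean of $X_U^1$.
   - For $\tau<1$, use a top unit eigenvector of $\sum_{x\in X_U^1}xx^\top$, signed to have nonnegative inner product with the mean of $X_P^1$.
5. Output the vector $\hat w$ returned by $\mathrm{Refine}(v,r,X_U^2)$.

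The algorithm takes $O((p+n)d)$ arithmetic operations, apart from at most one spectral computation in line 4. That line follows the moment initialization of Cao and Vempala (2023).

## Theoretical Results

The first lemma controls the fluctuation of the update.

**Lemma 1.** *Fix a unit vector $v$. Suppose the examples in (1) are i.i.d. with density at most $B$ relative to $\mathcal N$. If $|\psi|\le M$ and $B\,\mathbb E\psi(\xi)^2\le\sigma^2$, then with probability at least $1-\delta$,*

$$\|g-\mathbb Eg\|\le C\big(\sigma\sqrt{D/m}+MD/m\big).$$

The second shows that its mean points exactly along the required correction.

**Lemma 2.** *Let $\alpha=\langle v,w^*\rangle$, $s^2=1-\alpha^2$ and $\kappa=b^2/(b^2+s^2)$. Then $\mathbb Eg=\beta\,\Pi_vw^*$, where for unlabeled and positive examples respectively*

$$\beta_U=\sqrt\kappa\left[1-(1-\alpha\kappa)\exp\Big(-\frac{\tau^2}2-\frac{\alpha^2\tau^2}{2(b^2+s^2)}\Big)\right],\qquad \beta_P=\sqrt\kappa\exp\Big(-\frac{(1-\alpha)^2\tau^2}{2(b^2+s^2)}\Big).$$

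Together they give the contraction theorem.

**Theorem 1.** *Let $\tau,b>0$, and fix a unit vector $v$ with $\|v-w^*\|\le r\le1/2$. With probability at least $1-\delta$, a step on $m$ unlabeled examples satisfies*

$$\|v^+-w^*\|\le\Big(\frac{3r^2}{b^2}+r^2e^{-\tau^2/2}\Big)r+C\Big(1+\frac b\tau\Big)\Big(\sqrt{\frac{bD}m}+\frac Dm\Big).$$

*In particular, for any $\gamma\in[2r^2e^{-\tau^2/2},1/2]$, the right side is at most $\gamma r$ if*

$$b=3r\sqrt{2/\gamma},\qquad m\ge\frac{CD}{\gamma^{5/2}}\Big(\frac1r+\frac r{\gamma\tau^2}\Big).$$

The choice $\gamma=\frac12e^{-\tau^2/2}$ is always allowed. It gives a factor of the form stated by Gong et al. (2018), now smaller than one for every margin and with an explicit batch size. Algorithm 1 uses $\gamma=1/2$. Positive examples give a similar step.

**Proposition 1.** *Suppose $\|v-w^*\|\le r\le1/(6(1+\tau))$ and $b=6r$. A step on $m\ge CD/((1+\tau)r)$ positive examples gives $\|v^+-w^*\|\le r/2$ with probability at least $1-\delta$.*

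Iterating the two steps gives the overall guarantee, which assumes no initial estimate.

**Theorem 2.** *Let $\tau>0$ and $p\ge C\log(1/\delta)$. With probability at least $1-\delta$, Algorithm 1 has error at most $C\rho_D$. If moreover $n\ge CD\rho_D/\tau^2$, then with the same probability*

$$\|\hat w-w^*\|\le C\min\{\rho_D,\ D/n\}. \tag{2}$$

Thus $O(\log(1/\delta))$ positive and $O(D/\epsilon+D/\tau^2)$ unlabeled examples give error $\epsilon$. The classifier $\operatorname{sign}(\langle\hat w,x\rangle-\tau/2)$ errs only if $|\langle\hat w-w^*,x\rangle|\ge\tau/2$. Its misclassification probability is then at most $2\exp(-\tau^2/(8\epsilon^2))$.

If $\rho_D\le K\tau$, then (2) holds for every $n$, with a constant depending on $K$. Indeed, $n<CD\rho_D/\tau^2$ then implies $\rho_D\le CK^2D/n$.

We turn to optimality. Call an error level *unavoidable* if every estimator, possibly randomized, exceeds it with probability at least $1/2$ for some $w^*$.

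**Theorem 3.** *(i) For all $d\ge2$, $\tau>0$ and $p,n\ge0$, error $c\min\{\rho,d/n\}$ is unavoidable.*

*(ii) For each $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ with the following property. Suppose $\rho\ge C_\eta\tau$, and let*

$$n_*=\frac{\sqrt{2\pi}\,(d-1)}\tau\log\frac\rho\tau .$$

*If $n\le(1-\eta)n_*$, error $c_\eta\rho$ is unavoidable. If $n\ge(1+\eta)n_*$, some estimator has error at most $C_\eta d/n$ with probability at least $0.9$ for every $w^*$.*

For $p\ge C$ and constant confidence, Theorems 2 and 3 give the following rates, up to factors depending only on $\eta$.

| Margin | Unlabeled sample size | Minimax error | Attained by |
|---|---|---|---|
| $\rho<C_\eta\tau$ | any $n$ | $\min\{\rho,d/n\}$ | Algorithm 1 |
| $\rho\ge C_\eta\tau$ | $n\le(1-\eta)n_*$ | $\rho$ | Algorithm 1 |
| $\rho\ge C_\eta\tau$ | $(1+\eta)n_*\le n<Cd\rho/\tau^2$ | $d/n$ | exhaustive search, then Refine |
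| $\rho\ge C_\eta\tau$ | $n\ge Cd\rho/\tau^2$ | $d/n$ | Algorithm 1 |

In particular, for fixed sample sizes the error cannot decrease faster than $1/\tau$ as $\tau\to\infty$. A contraction factor exponentially small in $\tau^2$ has to be paid for with more data.

The third row is the only one where we use exponential time. We give evidence that it is computationally hard in the statistical query model, introduced for PU learning by Denis (1998). For a distribution $\mu$ and a query $f:\mathbb R^d\to[0,1]$, write $\mu f=\mathbb E_\mu f$. The oracle $\mathrm{VSTAT}_\mu(m)$ of Feldman et al. (2017) may return any value within

$$\max\big\{1/m,\ \sqrt{\mu f(1-\mu f)/m}\big\}$$

of $\mu f$. It is the usual proxy for $m$ examples.

**Theorem 4.** *Let $\tau\le1/2$, let $p,n,q\ge1$, and put $\ell=\log(2q/\tau)$. Suppose*

$$d\ge C\ell,\qquad\rho\ge C\tau\ell,\qquad n\le\frac{c\,d\rho}{\tau^2\ell^2}.$$

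*Consider any randomized algorithm making at most $q$ adaptive queries to $\mathrm{VSTAT}_{P_{w^*}}(p)$ and $\mathrm{VSTAT}_{U_{w^*}}(n)$. For some $w^*$ and some valid oracles, its error exceeds $c\rho/\ell$ with probability at least $1/2$.*

For example, take $\tau$ polynomially small in $d$, $p=d\tau^{-1/2}$ and $n=Cd\tau^{-3/2}$. Algorithm 1 has error $O(\tau^{3/2})$. The positive examples alone allow only order $\tau^{1/2}$. With the same $n$ and constant $p$, polynomially many queries leave error $\Omega(1/\log d)$.

## Conclusion

Iterative PU learning under the truncated Gaussian model succeeds for every positive margin. A localized update attains the minimax error except in an intermediate range of sample sizes. In that range statistical query algorithms fail too, up to logarithmic factors. Our results assume a known margin and a standard Gaussian before truncation, and Theorem 4 restricts only statistical query algorithms. Sharp rates for unknown covariance and for other distributions remain to be found.

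## Appendix

We write $w$ for $w^*$ and put $k=d-1$.

### Proof of Lemma 1

We use Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). If i.i.d. variables satisfy $\mathbb E|Y|^j\le\frac{j!}2\sigma^2M^{j-2}$ for all $j\ge2$, then the average of $m$ of them exceeds $\mathbb EY+\sigma\sqrt{2t/m}+Mt/m$ with probability at most $e^{-t}$.

For a unit vector $e\perp v$, let $Y=\psi(\langle v,x\rangle)\langle e,x\rangle$. The two factors are independent under $\mathcal N$, so

$$\mathbb E|Y|^j\le B\,\mathbb E|\psi(\xi)|^j\,\mathbb E|\xi|^j\le\tfrac{j!}2\sigma^2M^{j-2}.$$

Take a union bound over a $1/2$-net of the unit sphere of $v^\perp$ with at most $5^d$ points. The norm of $g-\mathbb Eg$ is at most twice its largest inner product with a net point. ∎

### Proof of Lemma 2

If $s=0$, both sides vanish. Otherwise write $w=\alpha v+su$ with $u\perp v$ a unit vector and $s>0$. Put $y=\langle v,x\rangle$, $t=\langle u,x\rangle$ and $z=\alpha y+st$. By symmetry, $\mathbb Eg$ is a multiple of $u$. For any level $\lambda$,

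$$\mathbb E_{\mathcal N}\big[\psi(y)\,t\,1\{z\ge\lambda\}\big]=\int\psi(y)\phi(y)\phi\Big(\frac{\lambda-\alpha y}s\Big)dy=s\,\phi(\lambda)\,\mathbb E\psi(\alpha\lambda+s\xi).$$

The second equality uses $y^2+(\lambda-\alpha y)^2/s^2=\lambda^2+(y-\alpha\lambda)^2/s^2$.

Relative to $\mathcal N$, the densities of $U_w$ and $P_w$ are $(1-1\{z\ge0\}+1\{z\ge\tau\})/Z$ and $1\{z\ge\tau\}/Q(\tau)$. Since $\mathbb E_{\mathcal N}[\psi(y)t]=0$ and $su=\Pi_vw$,

$$\beta_U=\frac{\phi(\tau)\mathbb E\psi_U(\alpha\tau+s\xi)-\phi(0)\mathbb E\psi_U(s\xi)}Z,\qquad\beta_P=H\,\mathbb E\psi_P(\alpha\tau+s\xi).$$

For $Y\sim N(\mu,s^2)$, completing the square gives

$$\mathbb Ee^{-Y^2/(2b^2)}=\sqrt\kappa\,e^{-\mu^2/(2(b^2+s^2))},\qquad\mathbb E\big[Ye^{-Y^2/(2b^2)}\big]=\kappa\mu\,\mathbb Ee^{-Y^2/(2b^2)}.$$

Substitution proves both formulas. ∎

### Proofs of Theorem 1 and Proposition 1

On the ball of radius $1/2$ in $v^\perp$, the map $h\mapsto\sqrt{1-\|h\|^2}\,v+h$ is $2$-Lipschitz. This ball contains $\Pi_vw$, which is mapped to $w$. Projection onto the ball is nonexpansive, so

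$$\|v^+-w\|\le2|1-\beta|\,r+2\|g-\mathbb Eg\|. \tag{3}$$

We also have $s\le r$, $1-\alpha\le r^2/2$, $1-\kappa\le r^2/b^2$ and $1-\sqrt\kappa\le r^2/(2b^2)$.

For unlabeled examples, Lemma 2 gives

$$0\le1-\beta_U\le(1-\sqrt\kappa)+e^{-\tau^2/2}(1-\alpha\kappa)\le\frac{3r^2}{2b^2}+\frac{r^2}2e^{-\tau^2/2}.$$

Lemma 1 applies with $B=2$, $M=C(1+b/\tau)$ and $\sigma^2=Cb(1+b/\tau)^2$. With (3), this proves the first bound of Theorem 1. For the stated $\gamma$ and $b$, its first term is at most $2\gamma r/3$. Its second term is at most $\gamma r/3$ once $m\ge CDb(1+b^2/\tau^2)/(\gamma r)^2$, which is the stated condition up to a constant.

For positive examples with $b=6r$, Lemma 2 gives

$$0\le1-\beta_P\le\frac1{72}+\frac{r^2\tau^2}{288}\le\frac1{36}.$$

Take $B=1/Q(\tau)$ and $M=1/H$. Since $\phi(\tau+t)\le\phi(\tau)e^{-\tau t}$ and $\tau b\le1$,

$$B\,\mathbb E\psi_P(\xi)^2\le\frac1H\int e^{-t^2/b^2-\tau t}dt=\frac{\sqrt\pi\,b}He^{\tau^2b^2/4}\le\frac{Cr}H.$$

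The right side of (3) is therefore at most $r/18+C\sqrt{rD/(Hm)}+CD/(Hm)\le r/2$. ∎

### Proof of Theorem 2

**Refinement.** Suppose $\|v-w\|\le r_0$, where $r_0$ is in the range of Theorem 1 or Proposition 1 as appropriate. Give step $t$ the failure probability $\delta_t=\delta2^{-j_t-1}$. Then $\sum_t\delta_t\le\delta$ and $d+\log(1/\delta_t)\le2Dj_t$. Each batch is independent of the current iterate. By induction, Refine has error at most $r_T\le r_0$ with probability at least $1-\delta$.

For a schedule of any length $T$,

$$\sum_t\frac{j_t}{r_{t-1}}\le\frac2{r_T},\qquad\sum_tj_tr_{t-1}\le4r_0.$$

As $f\ge1$, rounding at most doubles each $m_t$. The schedule thus uses at most $CD/((1+\tau)r_T)$ positive examples, or at most $CD(1/r_T+r_0/\tau^2)$ unlabeled ones. The schedule of length $T+1$ does not fit into $X$. Hence

$$r_T\le\frac{CD}{(1+\tau)|X|}\quad\text{for positive }X,\qquad r_T\le\frac{CD}{|X|}\quad\text{for unlabeled }X\text{ with }|X|\ge\frac{CDr_0}{\tau^2}. \tag{4}$$

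**Initialization.** We use two standard facts (Vershynin 2018, Chapters 2 and 4).

- Take $N$ i.i.d. vectors whose unit-direction marginals have subgaussian norm $O(1)$. With probability $1-\delta$, their empirical mean has error $O(\sqrt{D/N})$. If $N\ge D$, so does their empirical second moment matrix in operator norm.
- By the Davis–Kahan theorem, a symmetric perturbation $E$ of a symmetric matrix turns its top eigenvector by an angle whose sine is at most $2\|E\|$ divided by the eigengap.

Under $P_w$ the mean is $Hw$. The vector $x-Hw$ has subgaussian norm $O(1)$, because $Q(\tau+t)/Q(\tau)\le e^{-t^2/2}$ for $t\ge0$. Thus $\|v-w\|\le r$ after line 2, with probability at least $1-\delta$. If line 3 is skipped, then $p\le CD$ and $\sqrt{D/p}\le CD/p$. If it is executed, (4) applies. In both cases, after line 3,

$$\|v-w\|\le r,\qquad\min\{r,1\}\le C\rho_D. \tag{5}$$

If $r\le1/2$, the analysis of Refine now proves the theorem.

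If $r>1/2$, then $\rho_D\ge c$. All errors are at most $2$, so the first claim is trivial, and so is (2) when $n\le CD$. We may therefore assume $n\ge CD/\min\{1,\tau^2\}$ with $C$ large. The distribution $U_w$ has density at most $2$ relative to $\mathcal N$, so it is subgaussian. Direct integration gives

$$\mathbb E_{U_w}x=-\frac{\phi(0)-\phi(\tau)}Zw,\qquad\mathbb E_{U_w}xx^\top=I+\frac{\tau\phi(\tau)}Zww^\top.$$

By the two facts, line 4 finds $w$ within distance $1/2$, up to sign when $\tau<1$.

The correctly signed eigenvector is independent of $X_P^1$. Its inner product with the mean of $X_P^1$ has expectation at least $7H/8$ and subgaussian variance proxy $O(1/p)$. The sign is therefore wrong with probability at most $e^{-cp}\le\delta$. Now (4) gives (2).

The total failure probability is $O(\delta)$. Rescaling $\delta$ changes only the constants. ∎

### Geometric facts

For $0<t\le2$, a spherical cap of Euclidean radius $t$ has area between $A_k(ct)^k$ and $A_k(Ct)^k$, where $A_k$ depends only on $k$. This follows by integrating $\sin^{k-1}$. Consequently, the uniform distribution $\pi$ on a cap of radius $R$ satisfies

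$$\pi\{w':\|w'-w\|\le t\}\le(Ct/R)^k \tag{6}$$

for every unit vector $w$. For $t\le R$, a $t$-separated subset of the cap has at most $(CR/t)^k$ points.

Let $a_0=\tau/\sqrt{2\pi}\ge a$ and $J(w,w')=\mathcal N(S_w\cap S_{w'})$. With $t=\min\{\|w-w'\|,\|w+w'\|\}$,

$$J\le a_0\min\{1,\tau/t\},\qquad a-J\le C\|w-w'\|,\qquad J\le a/2\ \text{ if }\langle w,w'\rangle\le0. \tag{7}$$

To see this, let $\theta$ be the angle between $w$ and $w'$. The joint density of the two projections is at most $1/(2\pi\sin\theta)$, and $\sin\theta\ge t/\sqrt2$. This gives the first bound.

For the second, consider two halfspaces with normals $w,w'$ and the same threshold. On each centered circle in the plane of $w,w'$, they cut arcs that differ by a rotation through $\theta$. Their symmetric difference thus has mass at most $\theta/\pi$. Apply this at thresholds $0$ and $\tau$.

For the third, given $\langle w,x\rangle=z>0$, the variable $\langle w',x\rangle$ is Gaussian with nonpositive mean.

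### Proof of the lower bounds in Theorem 3

We use a localized form of the second moment method for planted models (Banks et al. 2018; Reeves, Xu, and Zadik 2019). Let $L_w$ be the likelihood ratio of the data relative to a reference distribution, and let $K(w,w')=\mathbb E_0L_wL_{w'}$. For $w\sim\pi$ and any estimator, Jensen's inequality and the triangle inequality give

$$\mathbb P(\|\hat w-w\|\le\epsilon)^2\le\mathbb E_0\Big(\int_{\|w-\hat w\|\le\epsilon}L_w\,d\pi\Big)^2\le\iint_{\|w-w'\|\le2\epsilon}K\,d\pi\,d\pi. \tag{8}$$

**Reference distributions.** Let $\pi$ be uniform on a cap of radius $R\le1/2$ centered at $e$, and put $y=\langle e,x\rangle$. Let $A$ be $[\tau,\infty)$ for positive examples and $\mathbb R\setminus(0,\tau)$ for unlabeled ones. Define

$$m_A=\mathbb P(\xi\in A),\qquad h(y)=\exp\big(-\operatorname{dist}(y,A)^2/(16R^2)\big).$$

We claim that every $w$ in the cap satisfies

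$$\mathcal N(\langle w,x\rangle\in A\mid y)\le h(y)^2.$$

Given $y$, the projection is $\alpha y+s\xi$ with $\alpha\ge1/2$ and $s\le R$. The claim is trivial if $y\in A$ or $s=0$. For $y<\tau$, reaching $[\tau,\infty)$ requires $s\xi\ge\alpha(\tau-y)$. For $y>0$, reaching $(-\infty,0]$ requires $-s\xi\ge\alpha y$. The claim follows from $Q(t)\le\frac12e^{-t^2/2}$ for $t\ge0$.

For one example, take the reference distribution with density $h(y)/\mathbb Eh(\xi)$ relative to $\mathcal N$. The second moment of the likelihood ratio is

$$\frac{\mathbb Eh(\xi)}{m_A^2}\,\mathbb E_{\mathcal N}\frac{1_A(\langle w,x\rangle)}{h(y)}\le\Big(\frac{\mathbb Eh(\xi)}{m_A}\Big)^2.$$

For unlabeled examples, $\mathbb Eh(\xi)/m_A\le1+CR$. For positive examples,

$$\frac{\mathbb Eh(\xi)}{m_A}\le1+H\int_0^\infty e^{\tau t-t^2/(16R^2)}dt\le1+4\sqrt\pi HR\,e^{4\tau^2R^2}\le e^{C(1+\tau)R+4\tau^2R^2}.$$

We use product references, so $K$ factors over the examples. By Cauchy–Schwarz, the positive examples together contribute at most $e^{Ck}$ when $R\le\rho$. The unlabeled examples together contribute at most $e^{Ck}$ when $R\le d/n$.

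**Part (i).** Take $R=\frac12\min\{\rho,d/n\}$. By (6), the right side of (8) is at most $(C\epsilon/R)^k$. This is at most $1/4$ for $\epsilon=cR$.

**Part (ii), below the threshold.** Take $R=\rho/2$ and $\epsilon\le\rho/2$. Keep the reference for positive examples, and use $\mathcal N$ for unlabeled ones. Each unlabeled example now contributes

$$\frac{1-2a+J}{(1-a)^2}\le e^{J/Z^2}.$$

Put $\Lambda=\log(\rho/\tau)$, so that $na_0\le(1-\eta)k\Lambda$. Since $\tau\le1/C_\eta$, we may assume $(1-\eta)/Z^2\le1-\eta/2$. For $0<t\le\rho$,

$$\Lambda\min\{1,\tau/t\}\le\log(\rho/t)+1.$$

This is clear for $t\le\tau$. For $t=\tau e^x$ with $0\le x\le\Lambda$, it follows from $\Lambda e^{-x}\le\Lambda-x+xe^{-x}$. By (7), pairs at distance $t\le2\epsilon$ therefore satisfy

$$K(w,w')\le e^{Ck}(\rho/t)^{(1-\eta/2)k}.$$

Split the integral in (8) into shells $t_j/2<t\le t_j$, where $t_j=2^{1-j}\epsilon$ and $j\ge0$. By (6), it is at most

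$$\sum_{j\ge0}\big[C(t_j/\rho)^{\eta/2}\big]^k.$$

This is at most $1/4$ when $\epsilon=c_\eta\rho$ with $c_\eta$ small enough. ∎

### Proof of the upper bound in Theorem 3

The estimator searches for the emptiest slab, in the spirit of the low-density separators of Ben-David et al. (2009), and then refines it. We first choose $\zeta>0$ small in terms of $\eta$. We then choose $C_\eta$ large, so that $\Lambda=\log(\rho/\tau)$ is large, $\tau/\zeta\le1/2$ and $a\ge(1-\zeta)a_0$.

By (5), the positive examples provide a cap of radius $C\rho$ that contains $w$ with probability at least $0.98$. If $p=0$ or $r>1/2$ in (5), we use the whole sphere. Condition on this event. Let $W$ be a maximal $\zeta\tau$-separated subset of the cap, so that $|W|\le(C/\zeta)^ke^{k\Lambda}$.

Take $n'=\lceil(1+\eta/2)n_*\rceil$ unlabeled examples, and note that $n'a_0\ge(1+\eta/2)k\Lambda$. Let $N(u)$ count those in $S_u$, and let $v$ minimize $N(u)$ over $W$. The count $N(u)$ is binomial with success probability $U_w(S_u)=(a-J(u,w))/Z$.

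Some $u_0\in W$ lies within $\zeta\tau$ of $w$. By (7) and Markov's inequality, $N(u_0)\le N_0:=C\zeta n'a_0$ with probability at least $0.99$. For any $u$,

$$\mathbb P(N(u)\le N_0)\le\zeta^{-N_0}\mathbb E\zeta^{N(u)}\le\exp\big(N_0\log(1/\zeta)-(1-\zeta)n'U_w(S_u)\big).$$

Consider $u\in W$ with $\|u-w\|>\tau/\zeta$. Using (7) and $\zeta\log(1/\zeta)\to0$, we have two cases.

- If $\|u+w\|\ge\tau/\zeta$, then $U_w(S_u)\ge(1-2\zeta)a_0$. The probability above is at most $e^{-(1+\eta/4)k\Lambda}$.
- Otherwise $\langle u,w\rangle<0$ and $U_w(S_u)\ge a/2$. The probability is at most $e^{-k\Lambda/4}$, and there are at most $(C/\zeta^2)^k$ such points.

The union bound is

$$(Ce^{-\eta\Lambda/4}/\zeta)^k+(Ce^{-\Lambda/4}/\zeta^2)^k\le0.01.$$

Hence $\|v-w\|\le\tau/\zeta$ with overall probability at least $0.96$.

At least $\eta n/5$ unlabeled examples remain, and this exceeds $Cd/(\zeta\tau)$ because $\Lambda$ is large. Run Refine on them with $r_0=\tau/\zeta$ and $\delta=0.01$. By (4), the final error is at most $Cd/(\eta n)$. ∎

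### Proof of Theorem 4

We follow the average correlation method of Feldman et al. (2017). Hermite expansions are used in this way for hidden directions by Diakonikolas, Kane, and Stewart (2017) and Damian et al. (2024).

Set $s=c_1\rho/\ell$ for a small absolute constant $c_1$. The constants in the theorem are chosen after $c_1$, so that $\tau\le s\le1/2$. Fix a unit vector $e$, put $\alpha=\sqrt{1-s^2}$, and let $w_u=\alpha e+su$ with $u$ uniform on the unit sphere of $e^\perp$.

We treat both oracles together, with $A$ and $m_A$ as above. Let

$$(\mu_u,m,\Delta)=(P_{w_u},\,p,\,s)\quad\text{or}\quad(U_{w_u},\,n,\,\tau^2/s).$$

In both cases $m_A\ge1/4$ and $\Delta\ge\tau^2$. Also $m\Delta\ell/d\le c_1$, by $p\rho\le d$ and the hypothesis on $n$.

**Correlations.** Put $y=\langle e,x\rangle$ and $F(y)=\mathbb P_\xi(\alpha y+s\xi\in A)$. Let $\mu_0$ have density $F(y)/m_A$ relative to $\mathcal N$, and let $L_u=d\mu_u/d\mu_0$. Then $\mathbb E_{\mu_0}(L_u-1)(L_{u'}-1)=\chi(\langle u,u'\rangle)$, where

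$$\chi(\omega)=\frac1{m_A}\mathbb E_{y\sim N(0,1)}\frac{\operatorname{Cov}\big(1_A(\alpha y+s\xi),1_A(\alpha y+s\xi')\mid y\big)}{F(y)}$$

and $\xi,\xi'$ are standard normals with correlation $\omega$. Expanding the indicator in Hermite polynomials of $\xi$ shows that $\chi(\omega)=\sum_{j\ge1}\lambda_j\omega^j$, with $\lambda_j\ge0$ and $\chi(1)\le4$.

We claim that $\chi(1/2)\le C\Delta$. For unlabeled examples, $F\ge1-a_0/s\ge1/2$. The covariance equals that of the two slab indicators, so it is at most the conditional probability of lying in both slabs. The two normals are at distance $s$, and (7) gives $\chi(1/2)\le C\tau^2/s$.

For positive examples, put $t=(\tau-\alpha y)/s$, so that $F=Q(t)$. For $t\le0$, the ratio inside the expectation is at most $1-F=Q(|t|)$. For $t>0$, it is at most

$$\frac{\mathbb P(\xi+\xi'\ge2t)}{Q(t)}=\frac{Q(2t/\sqrt3)}{Q(t)}\le C(1+t)e^{-t^2/6}.$$

These bounds are integrable in $t$, and $t$ has density at most $s$. This proves the claim.

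It follows that $\lambda_1\le C\Delta$ and, for all $\omega\in[-1,1]$,

$$\chi(\omega)\le\lambda_1\omega+C\Delta\omega^2+4\cdot1\{|\omega|>1/2\}. \tag{9}$$

**Averaging.** Let $G$ be a set of directions of measure at least $1/(8q)$. Let $u,u'$ be independent and uniform on $G$, and put $\omega=\langle u,u'\rangle$. The spherical tail bound gives, for every unit vector $x$,

$$\mathbb P(|\langle u,x\rangle|>t)\le\min\{1,\,16q\,e^{-kt^2/2}\}.$$

Integrating yields $\mathbb E\langle u,x\rangle^2\le C\ell/d$. Hence both $\mathbb E\omega=\|\mathbb Eu\|^2$ and $\mathbb E\omega^2$ are at most $C\ell/d$. Since $d\ge C\ell$, we also have $\mathbb P(|\omega|>1/2)\le16qe^{-k/8}\le\tau^2/d$. By (9) and the choice of $c_1$,

$$\mathbb E\chi(\omega)\le C\Delta\ell/d\le1/(2m). \tag{10}$$

**Answering queries.** Fix a query $f$ and let $V_0=\mu_0f(1-\mu_0f)$, which is at least $\operatorname{Var}_{\mu_0}f$. For every $G$ as above, Cauchy–Schwarz and (10) give

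$$\big|\mathbb E_{u\in G}\,\mu_uf-\mu_0f\big|\le\sqrt{V_0/(2m)}.$$

Apply this separately to the directions with a larger positive deviation and to those with a larger negative deviation. Each of these sets must have measure below $1/(8q)$. Thus $\varepsilon_u:=|\mu_uf-\mu_0f|\le\sqrt{V_0/(2m)}$ outside a set of measure $1/(4q)$.

For such $u$, put $V_u=\mu_uf(1-\mu_uf)$. Since $V_0\le V_u+\varepsilon_u$, we get $\varepsilon_u^2\le\max\{V_u,\varepsilon_u\}/m$. So $\mu_0f$ is a valid answer of $\mathrm{VSTAT}_{\mu_u}(m)$.

Let each oracle answer $\mu_0f$ whenever this is valid, and the true mean otherwise. Fix the random seed of the algorithm. For at least $3/4$ of the directions, it receives only the reference answers and outputs one fixed vector $\hat w$. We have $\|\hat w-w_u\|\ge\|\Pi_e\hat w-su\|$. This exceeds $s/2$ unless $u$ has inner product greater than $1/2$ with the direction of $\Pi_e\hat w$, an event of probability at most $e^{-k/8}\le1/4$. Averaging over the seed gives a direction $u$ for which the error exceeds $s/2$ with probability at least $1/2$. ∎
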